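# When Is the Local Gaussian Estimator of Mutual Information Asymptotically Unbiased?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao, Ver Steeg and Galstyan (2015) estimate entropy and mutual information by fitting a Gaussian density around each sample point. Their main theorem asserts that these estimators are asymptotically unbiased whenever every bandwidth satisfies $h_k\to0$ and $Nh_k\to\infty$. We show that this statement is false, even for normal or uniform data, so it cannot be proved at its stated strength. We then give an elementary proof of a corrected theorem for the same estimators with the Gaussian kernel. It yields convergence in $L^1$ without any smoothness assumption, provided that nearest-neighbor distances are small in mean square compared with the bandwidth. For entropy in dimension $d\ge2$, under the usual condition $Nh_1\cdots h_d\to\infty$, this proviso is also necessary.

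## 1 Introduction

Entropy and mutual information are expectations of log-densities, so they can be estimated by averaging estimated log-densities over the sample. Gao, Ver Steeg and Galstyan (2015), henceforth GVG, proposed to do this with the local Gaussian density estimator of Hjort and Jones (1996). A local Gaussian can become thin in some directions, which lets it follow strongly dependent data.

The same flexibility causes a problem. A sample point takes part in its own fit. If its neighbors are $R$ bandwidths away, the fitted Gaussian can collapse onto it, giving a log-density of order $R^2$. A few isolated points can then dominate the average.

We show that this effect refutes the theorem of GVG, and we prove a corrected version. The proof has two steps: the fitted log-density at one sample point converges in probability, and it is uniformly integrable. The fit is controlled by comparing it with explicit Gaussians and with its own dilations. We use no bias or variance expansion and no earlier consistency theorem. The argument is longer on the page than that of GVG, because it includes the analysis of the fit and the integrability bounds that theirs omits. We know of no earlier valid proof of such a result for this estimator.

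Section 2 defines the problem and Section 3 states the counterexamples. Section 4 bounds a single local fit. The corrected theorems are stated in Section 5 and proved in Section 6. Section 7 works out examples, and the last two sections discuss related work and open questions.

## 2 Formal Problem Definition

**Definition 1.** A random vector $X$ with density $f$ on $\mathbb R^d$ has *finite entropy* if $\mathbb E|\log f(X)|<\infty$. Its entropy is then $H(X)=-\mathbb E\log f(X)$. If $X\in\mathbb R^d$, $Y\in\mathbb R^b$ and $(X,Y)$ have finite entropy, their mutual information is $I(X:Y)=H(X)+H(Y)-H(X,Y)$.

Let $X_1,\dots,X_N$ be independent copies of $X$, with $N>d$. Given deterministic bandwidths $h_1,\dots,h_d>0$, which may depend on $N$, and a kernel $K$, put
$$D=\operatorname{diag}(h_1,\dots,h_d),\qquad v=h_1\cdots h_d,\qquad K_D(x)=K(D^{-1}x)/v .$$

**Definition 2.** The *local Gaussian density estimator* (LGDE) is $\hat f(x)=\hat g(x)$, where $\hat g$ maximizes
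$$\mathcal L_x(g)=\frac1N\sum_{j=1}^N K_D(X_j-x)\log g(X_j)-\int K_D(t-x)g(t)\,dt \tag{1}$$
over Gaussian probability densities $g$. The entropy and mutual information estimators are
$$\hat H(X)=-\frac1N\sum_{i=1}^N\log\hat f(X_i),\qquad \hat I(X:Y)=\hat H(X)+\hat H(Y)-\hat H(X,Y). \tag{2}$$

These are the estimators of GVG. Ties are broken by any measurable rule that ignores the order of the sample. Unless stated otherwise, $K$ is the standard Gaussian density $\varphi$, the kernel that GVG implement. The letter $C$ denotes constants that depend only on the dimension.

## 3 Limitations of the Original Statement

Theorems 2 and 3 of GVG assert that $\mathbb E\hat H\to H$ and $\mathbb E\hat I\to I$, for any density and any product kernel, as soon as
$$h_k\to0\quad\text{and}\quad Nh_k\to\infty\qquad\text{for every }k. \tag{3}$$

Some restriction on the kernel is unavoidable. Suppose $K$ is bounded and compactly supported, with $K(0)>0$. For small bandwidths, $X_1$ is alone in its window with positive probability. Then $\mathcal L_{X_1}(g)\to\infty$ as $g$ concentrates at $X_1$, and $\hat H$ is undefined. With the Gaussian kernel the estimators exist almost surely, but the assertion still fails.

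**Theorem 1 (Counterexamples).**

(a) *If $\mathbb E|X|^2=\infty$, then $\mathbb E\hat H(X)=-\infty$ for every $N>d$ and all bandwidths.*

(b) *If $X$ is standard normal on $\mathbb R$ and $h=N^{-2/3}$, then $\mathbb E\hat H(X)\to-\infty$.*

(c) *If $X,Y$ are independent and uniform on $[0,1]$ and all bandwidths equal $N^{-2/3}$, then $\mathbb E\hat I(X:Y)\to+\infty$, whereas $I(X:Y)=0$.*

The bandwidths in (b) and (c) satisfy (3). Part (a) is proved in Section 4, and the other parts in Section 7.

The argument of GVG has three gaps. It applies a consistency statement for a fixed point to a point of the sample. It treats an extremum of intermediate points from the mean value theorem as a constant in $(0,1)$. Finally, it asserts without proof the bounds needed for dominated convergence.

## 4 Local Gaussian Density Estimation at a Sample Point

We study the fit at $X_1$, in units of the bandwidth. Put $z_i=D^{-1}X_i$, $u_j=z_j-z_1$, and
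$$W=\sum_j e^{-|u_j|^2/2},\qquad P\psi=\frac1W\sum_j e^{-|u_j|^2/2}\psi(u_j),\qquad p=\frac{W}{(2\pi)^{d/2}Nv}.$$
Thus $1\le W\le N$, and $p$ is the ordinary kernel density estimate at $X_1$. Let $s=P|u|^2$. Let $S$ be the covariance matrix of the probability measure $P$; it is almost surely positive definite. Let $R_i$ be the distance from $z_i$ to its $d$-th nearest neighbor among the other $z_j$, and write $R=R_1$.

**The objective.** Encode a Gaussian density $g$ by $\ell(u)=\log\big(g(X_1+Du)/p\big)$. This gives exactly the strictly concave quadratics with $\int e^\ell=(2\pi)^{d/2}N/W$, which we call *admissible*. We have $\mathcal L_{X_1}(g)=p\log p+pJ(\ell)$, where
$$J(\ell)=P\ell-\int e^\ell\varphi .$$
Hence, with $\hat\ell$ the maximizer of $J$,
$$\log\hat f(X_1)=\log p+\hat\ell(0). \tag{4}$$

For positive definite $\Sigma$, the quadratic $\ell_\Sigma(u)=\log\frac NW-\frac12\log\det\Sigma-\frac12u^\top\Sigma^{-1}u$ is admissible, and
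$$\int e^{\ell_\Sigma}\varphi=\frac NW\det(I+\Sigma)^{-1/2}. \tag{5}$$
Taking $\Sigma=I/\varepsilon$ with $\varepsilon=(W/N)^{2/d}\le1$ gives $\ell_0(u)=-\varepsilon|u|^2/2$, for which
$$J(\ell_0)\ge-1-\varepsilon s/2. \tag{6}$$

**Leverage.** Let $n_i$ count the $j$ with $|z_j-z_i|\le1$, including $j=i$. Define
$$\tau_i=\sup_\lambda\frac{\lambda(z_i)^2}{\sum_{j:\,|z_j-z_i|\le1}\lambda(z_j)^2},$$
the supremum being over affine functions with $\lambda(z_i)\ne0$. Clearly $1/n_i\le\tau_i\le1$. For every set $Q$ of diameter at most one,
$$\sum_{i:\,z_i\in Q}\tau_i\le d+1. \tag{7}$$
Indeed, restricting the denominator to $z_j\in Q$ can only increase $\tau_i$. The resulting numbers are the diagonal entries of the orthogonal projection onto the space of vectors $(\lambda(z_j))_{z_j\in Q}$, and this space has dimension at most $d+1$.

Finally, set
$$V=\sum_j(1+|u_j|^2)e^{-|u_j|^2/4},\qquad Z=\tau_1V\le CN .$$
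Since $W(1+s)\le V$ and $1/W\le e^{1/2}/n_1\le e^{1/2}\tau_1$, we have
$$W/n_1\le\tau_1W(1+s)\le Z,\qquad 1+s\le V/W\le CZ. \tag{8}$$

**Lemma 1.** *If $S$ is positive definite, then $J$ has an admissible maximizer, and every such maximizer satisfies*
$$-CZ\le\hat\ell(0)\le CZ-\log\det S, \tag{9}$$
$$\hat\ell(0)\ge R^2/8-CZ-N\mathbf 1_{\{d=1\}}. \tag{10}$$

*Proof.* For admissible $\ell$, complete the square:
$$\ell(u)-|u|^2/2=c-q(u)/2,\qquad q(u)=(u-a)^\top A(u-a),\qquad A\succ I .$$
Then
$$J(\ell)=c+s/2-Pq/2-e^c(\det A)^{-1/2}. \tag{11}$$

*Upper bound and existence.* If $J(\ell)\ge J(\ell_0)$, then (6) and (11) give
$$Pq/2+e^c(\det A)^{-1/2}\le c+1+s .$$
The left side is nonnegative. It is also at least $2c+\log\det S$, because $e^t\ge2t$ and $Pq\ge\operatorname{tr}(AS)\ge2\log\det(AS)$. Therefore
$$-1-s\le c\le1+s-\log\det S .$$
Since $\ell(0)\le c$, this gives the upper bound in (9).

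It also bounds $Pq$ on the set $\{J\ge J(\ell_0)\}$. Hence $A$ is bounded there, since $S\succ0$, and so is $a$, since $A\succ I$. A maximizing sequence thus has a limit point $\ell$. Fatou's lemma gives $\int e^\ell<\infty$, so $\ell$ is strictly concave. Both $\int e^\ell$ and $J$ are continuous at such a quadratic, so $\ell$ is an admissible maximizer.

*Lower bound.* Let $c,a,A,q$ now belong to $\hat\ell$. The dilations $\hat\ell(a+t(u-a))+d\log t$, $t>0$, are admissible. Their derivative at $t=1$ is
$$\dot\ell(u)=d-q(u)+u\cdot(u-a).$$
The function $e^{\hat\ell}\varphi$ is proportional to the density of $\mathcal N(a,A^{-1})$, under which $\dot\ell$ has mean $\operatorname{tr}A^{-1}>0$. Stationarity therefore gives $P\dot\ell=\int\dot\ell\,e^{\hat\ell}\varphi>0$. Since $u\cdot(u-a)\le|u|^2/2+q(u)/2$, it follows that $Pq\le2d+s$.

Now $q$ is a sum of squares of affine functions, so by (8),
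$$q(0)\le\tau_1\sum_{|u_j|\le1}q(u_j)\le e^{1/2}\tau_1W\,Pq\le CZ .$$
Together with (11) this yields
$$\hat\ell(0)=c-q(0)/2\ge J(\hat\ell)-CZ, \tag{12}$$
and (6) completes the proof of (9).

*Isolated points.* Choose a unit vector $w$ orthogonal to the $d-1$ shortest of $u_2,\dots,u_N$. Only points with $|u_j|\ge R$ contribute to $P(w\cdot u)^2$, so
$$P(w\cdot u)^2\le e^{-R^2/4}\,V/W .$$
Let $\Sigma$ have eigenvalue $e^{-R^2/4}$ along $w$. If $d\ge2$, give it eigenvalue $(N/W)^2$ in one orthogonal direction and $1$ in the remaining ones. Then $P\ell_\Sigma\ge R^2/8-CZ$ by (8). The integral (5) is at most $1$ if $d\ge2$, and at most $N$ if $d=1$. Inserting $J(\hat\ell)\ge J(\ell_\Sigma)$ in (12) proves (10). ∎

**Proof of Theorem 1(a).** Choose $r$ with $\Pr(|X|\le r)\ge1/2$. Considering the event that $X_2,\dots,X_N$ all lie in this ball, we get
$$\mathbb ER^2\ge2^{1-N}(\max_kh_k)^{-2}\,\mathbb E\big[((|X|-r)^+)^2\big]. \tag{13}$$
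So $\mathbb E|X|^2=\infty$ implies $\mathbb ER^2=\infty$. Since $W\ge1$ and $Z\le CN$, (4) and (10) bound $\log\hat f(X_1)$ below by $R^2/8$ minus a nonrandom number. Hence $\mathbb E\hat H=-\mathbb E\log\hat f(X_1)=-\infty$. ∎

## 5 Corrected Guarantees for Entropy and Mutual Information

We replace (3) by the usual multivariate bandwidth condition
$$\max_kh_k\to0,\qquad Nh_1\cdots h_d\to\infty, \tag{14}$$
together with the condition suggested by (10):
$$\mathbb ER^2\to0. \tag{15}$$

**Theorem 2 (Entropy Estimator).** *Let $X$ have finite entropy and assume (14). If (15) holds, then*
$$\mathbb E|\hat H(X)-H(X)|\to0,$$
*and in particular $\mathbb E\hat H(X)\to H(X)$. Conversely, if $d\ge2$ and $\mathbb E\hat H(X)\to H(X)$, then (15) holds.*

**Theorem 3 (Mutual Information Estimator).** *Let $X$, $Y$ and $(X,Y)$ have finite entropy, and assume (14) and (15) for each of the three fits. Then*
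$$\mathbb E|\hat I(X:Y)-I(X:Y)|\to0,$$
*and in particular $\mathbb E\hat I(X:Y)\to I(X:Y)$. If each coordinate has the same bandwidth in the joint and marginal fits, it suffices to assume (14) and (15) for the joint fit.*

For bounded data and a common bandwidth $h$, the bandwidth conditions of Theorem 3 reduce to $h\to0$ and $Nh^{d+b}\to\infty$; see Corollary 1.

## 6 Proofs of the Theorems

Call a sequence $\xi_N$ *uniformly integrable* (UI) if
$$\lim_{t\to\infty}\limsup_{N\to\infty}\mathbb E(|\xi_N|-t)^+=0 .$$
This property is preserved by sums and by domination. If $G_N\ge0$ has bounded mean, then $\log^+G_N$ is UI. We use the following classical fact, which is immediate from $|\xi|=\min(|\xi|,t)+(|\xi|-t)^+$.

**Theorem 4 (Vitali).** *If $\xi_N$ is UI and tends to $0$ in probability, then $\mathbb E|\xi_N|\to0$.*

Below, $Q$ ranges over the cubes of a fixed grid that partitions $\mathbb R^d$ into cubes of diameter one.

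### 6.1 Convergence in Probability

**Lemma 2.** *Assume (14). For every bounded integrable $\psi$,*
$$\frac1{Nv}\sum_j\psi(u_j)\to f(X_1)\int\psi\quad\text{in probability}. \tag{16}$$
*Moreover, $\log\hat f(X_1)\to\log f(X_1)$ in probability.*

*Proof.* The term $j=1$ in (16) is $O(1/(Nv))$. Given $X_1=x$, the rest has mean $(1-1/N)\int\psi(u)f(x+Du)\,du$ and variance at most $(Nv)^{-1}\int\psi(u)^2f(x+Du)\,du$. By continuity of translation in $L^1$, the two integrals converge in $L^1(dx)$ to $f(x)\int\psi$ and $f(x)\int\psi^2$. They therefore converge in probability at $x=X_1$, and Chebyshev's inequality gives (16).

Since $f(X_1)>0$ almost surely, (16) implies that, in probability, $p\to f(X_1)$, $\varepsilon\to0$, and the moments of $P$ tend to those of $\varphi$. Fix a norm on the polynomials of degree at most two. Then $\varepsilon s$ and $\delta=\sup_{\|\ell\|=1}|P\ell-\int\ell\varphi|$ tend to $0$ in probability.

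Put $\Phi(\ell)=\int(e^\ell-1-\ell)\varphi\in[0,\infty]$. From $J(\hat\ell)\ge J(\ell_0)$ and (6),
$$\Phi(\hat\ell)\le\delta\|\hat\ell\|+\varepsilon s/2 .$$
The function $\Phi$ is convex, lower semicontinuous, and zero exactly at $\ell=0$. It therefore has a positive infimum on each sphere $\|\ell\|=\eta>0$. By convexity there is $\gamma>0$ such that $\Phi(\ell)\ge\gamma\|\ell\|$ whenever $\|\ell\|\ge\eta$. So $\|\hat\ell\|\ge\eta$ forces $\gamma\le\delta+\varepsilon s/(2\eta)$, an event whose probability tends to zero. Hence $\hat\ell(0)\to0$ in probability, and (4) finishes the proof. ∎

### 6.2 Uniform Integrability

By (4) and (9),
$$|\log\hat f(X_1)|\le CZ+|\log p|+\log^+(1/\det S). \tag{17}$$
We treat the three terms in turn.

**Lemma 3.** *We always have $\mathbb EZ\le C$. Under (14), $Z$ is UI.*

*Proof.* Put $Z_{Q,i}=\tau_i\,\#\{k:z_i-z_k\in Q\}$ and $\kappa_Q=\sup_{u\in Q}(1+|u|^2)e^{-|u|^2/4}$. Then $Z\le\sum_Q\kappa_QZ_{Q,1}$ and $\sum_Q\kappa_Q\le C$. For $t\ge0$, exchanging the labels $1$ and $j$ in the $j$-th term of the count and using (7) gives
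$$\begin{aligned}\mathbb E\big[Z_{Q,1}\mathbf 1\{Z_{Q,1}>t\}\big]&=\mathbb E\sum_{j:\,u_j\in Q}\tau_j\mathbf 1\{Z_{Q,j}>t\}\\&\le(d+1)\Pr\big(Z_{Q,j}>t\text{ for some }j\text{ with }u_j\in Q\big).\end{aligned} \tag{18}$$
Taking $t=0$ shows that $\mathbb EZ\le C$.

If $u_j\in Q$ and $z_j-z_k\in Q$, then $u_k\in Q-Q$, so $|u_k|\le1$. Thus $Z_{Q,j}\le n_1\tau_j$ whenever $u_j\in Q$. Apply (16) to the indicator of the unit ball, whose volume we call $\omega$, and to the monomials of degree at most two restricted to $Q$. With probability tending to one, every affine $\lambda$ then satisfies
$$\frac1{n_1}\sum_{u_k\in Q}\lambda(u_k)^2\ge\frac1{2\omega}\int_Q\lambda^2\ge\frac1{t_0}\sup_Q\lambda^2,$$
where $t_0$ depends only on $d$. On this event $n_1\tau_j\le t_0$ whenever $u_j\in Q$.

So for $t=t_0$ and each fixed $Q$, the right side of (18) tends to zero. Dominated convergence in the sum over $Q$ shows that $Z$ is at most $t_0\sum_Q\kappa_Q$ plus a nonnegative variable whose mean tends to zero. ∎

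**Lemma 4.** *Assume (14), finite entropy, and $\mathbb E|X|<\infty$. Then $\log^+(Nv/n_1)$ and $\log p$ are UI.*

*Proof.* Each cube satisfies $\sum_{z_i\in Q}1/n_i\le1$. So, once all $h_k\le1$, symmetry gives
$$\mathbb E\Big[e^{-|X_1|}\frac{Nv}{n_1}\Big]=v\,\mathbb E\sum_i\frac{e^{-|X_i|}}{n_i}\le v\sum_Q\sup_{z\in Q}e^{-|Dz|}\le Cv\int e^{-|Dz|}dz\le C .$$
As $|X_1|$ is integrable, $\log^+(Nv/n_1)$ is UI. So is $\log^+(1/p)$, because $1/p\le CNv/n_1$.

Next write $p=\varphi(0)/(Nv)+p'$, where $p'=N^{-1}\sum_{j\ge2}K_D(X_j-X_1)$. Integrating over $X_1$ gives $\mathbb E[p'/f(X_1)]\le1$. As $\log f(X_1)$ is integrable, $\log^+p'$ is UI, and hence so is $\log^+p$. ∎

**Lemma 5.** *Under the hypotheses of Lemma 4 and (15), $\log^+(1/\det S)$ is UI.*

*Proof.* Let $B_i=\{j:|z_j-z_i|\le\max(1,R_i)\}$. Write $\rho=\max(1,R)$ and $m=|B_1|$, so that $m\ge\max(n_1,d+1)$. For a set $T$ of $d+1$ indices, let $\Delta_T$ be the absolute determinant of the matrix with rows $(1,u_j^\top)$, $j\in T$. Let $\langle\cdot\rangle$ denote the average over such sets $T\subseteq B_1$.

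The second moment matrix of $(1,u)$ under $P$ has determinant $\det S$. The Cauchy–Binet formula and the inequality $\binom m{d+1}\ge(\frac m{d+1})^{d+1}$ give
$$\det S\ge\Big(\frac{m\,e^{-\rho^2/2}}{(d+1)W}\Big)^{d+1}\langle\Delta_T^2\rangle .$$
By (8) and Jensen's inequality,
$$-\log\det S\le C(Z+\rho^2)+4\big\langle\log\Delta_T^{-1/2}\big\rangle. \tag{19}$$

To remove the dependence on $f$, consider
$$G=\Big\langle\Delta_T^{-1/2}\prod_{j\in T\setminus\{1\}}\frac{m\,e^{-|u_j|^2}}{Nv\,f(X_j)}\Big\rangle\le C\sum_{T}\Delta_T^{-1/2}\prod_{j\in T\setminus\{1\}}\frac{e^{-|u_j|^2}}{Nv\,f(X_j)},$$
where the last sum is over all $(d+1)$-subsets of $\{1,\dots,N\}$. Given $X_1$, the $u_j$ with $j\ne1$ are independent with density $vf(X_1+Du)$, which cancels the factor $vf(X_j)$. At most $N^k$ sets have $|T\setminus\{1\}|=k$. Hence $\mathbb EG$ is at most $C$ times the sum of two integrals $\int\Delta_T^{-1/2}\prod_j e^{-|u_j|^2}du_j$, one with $1\in T$ and one with $1\notin T$.

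Under these Gaussian weights, Gram–Schmidt orthogonalization writes $\Delta_T$ as a constant times a product of independent chi variables with $1,\dots,d$ degrees of freedom. Each has a finite moment of order $-1/2$, so $\mathbb EG\le C$. Jensen's inequality now gives
$$\big\langle\log\Delta_T^{-1/2}\big\rangle\le\log^+G+(d+1)\Big[\rho^2+\log^+\frac{Nv}{n_1}+\frac1m\sum_{j\in B_1}\log^+f(X_j)\Big]. \tag{20}$$
In view of (15) and Lemmas 3 and 4, it remains to show that the last average, which we call $M$, is UI.

We use the cone argument of Stone (1977) to show that
$$\sum_{i:\,1\in B_i}\frac1{|B_i|}\le C. \tag{21}$$
The indices with $|u_i|\le1$ contribute at most $C$, since $|B_i|\ge n_i$ and their points lie in boundedly many cubes. Every other index in the sum has $1<|u_i|\le R_i$. Cover $\mathbb R^d$ by $C$ cones at the origin, each of angular diameter less than $\pi/3$. If one cone contained $d+1$ such $u_i$, the longest would have $d$ neighbors at distance less than $|u_i|\le R_i$, which is impossible. This proves (21).

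By convexity, an exchange of labels, and (21),
$$\mathbb E(M-t)^+\le\mathbb E\,\frac1m\sum_{j\in B_1}(\log^+f(X_j)-t)^+\le C\,\mathbb E(\log^+f(X_1)-t)^+ .$$
The right side does not depend on $N$ and tends to zero as $t\to\infty$. ∎

### 6.3 Proof of Theorem 2

Put $\xi_N=\log\hat f(X_1)-\log f(X_1)$. By Lemma 2, $\xi_N\to0$ in probability.

Assume (15). Then $\mathbb E|X|^2<\infty$ by (13), so (17) and Lemmas 3–5 show that $\xi_N$ is UI. Symmetry, Theorem 4 and the $L^1$ law of large numbers give
$$\mathbb E|\hat H-H|\le\mathbb E|\xi_N|+\mathbb E\Big|\frac1N\sum_i\log f(X_i)+H\Big|\to0 .$$

Conversely, let $d\ge2$ and $\mathbb E\hat H\to H$, that is, $\mathbb E\xi_N\to0$. Then $\mathbb E|X|^2<\infty$ by Theorem 1(a). By (4), (9) and Lemmas 3 and 4, the negative part $\xi_N^-$ is UI. Hence $\mathbb E|\xi_N|=\mathbb E\xi_N+2\mathbb E\xi_N^-\to0$. By (10),
$$R^2/8\le|\xi_N|+|\log f(X_1)|+|\log p|+CZ,$$
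so $R^2$ is UI. Applying (16) to indicators of small balls shows that $R\to0$ in probability. Theorem 4 gives (15). ∎

### 6.4 Proof of Theorem 3

Apply Theorem 2 to the three terms of $\hat I$ in (2) and use the triangle inequality.

For the last assertion, note that deleting coordinates does not increase any distance and lowers the rank of the neighbor that defines $R$. So it does not increase $R$. Once all bandwidths are at most one, it does not decrease their product. Thus (14) and (15) pass from the joint fit to the marginal fits. ∎

## 7 Examples

### 7.1 Bandwidths That Work

**Corollary 1.** *Suppose that all bandwidths equal $h$, that $h\to0$, and that the entropies involved are finite.*

(a) *If $X$ is bounded and $Nh^{\max(d,2)}\to\infty$, then $\mathbb E|\hat H-H|\to0$. If $(X,Y)$ is bounded and $Nh^{d+b}\to\infty$, then $\mathbb E|\hat I-I|\to0$.*

(b) *If the variables merely have finite second moments, the same conclusions hold whenever $h\to0$ slowly enough.*

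*Proof.* By Theorem 3 it suffices to check (14) and (15) for a single vector $X\in\mathbb R^d$. Let $r_i=hR_i$ be the Euclidean distance from $X_i$ to its $d$-th nearest neighbor.

(a) No point lies in $d+1$ of the open balls with centers $X_i$ and radii $r_i/2$. Otherwise the center of the largest would have $d$ neighbors closer than $r_i$. All the balls lie in a fixed bounded set, so $\sum_ir_i^d=O(1)$ and $\mathbb Er_1^d=O(1/N)$. Using Jensen's inequality if $d\ge2$, and boundedness if $d=1$, we get $\mathbb ER^2=O(N^{-2/\max(d,2)}h^{-2})\to0$. Condition (14) is clear.

(b) Almost surely $r_1$ decreases to $0$ as $N$ grows, and it is square integrable for $N=d+1$. Hence $\mathbb Er_1^2\to0$. Any $h\to0$ with $Nh^d\to\infty$ and $h^{-2}\mathbb Er_1^2\to0$ will do. ∎

By part (b) and Theorem 1(a), a density of finite entropy admits bandwidths that make $\hat H$ asymptotically unbiased if and only if it has a finite second moment.

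### 7.2 Bandwidths That Fail

**Proof of Theorem 1(b).** Define $t$ by $\Pr(X>t)=1/N$. Then $t\to\infty$ and $t^2\le2\log N$, and the normal tail estimate $\Pr(X>t)\sim\varphi(t)/t$ gives $\Pr(X>t+1/t)\sim1/(eN)$. So the event
$$\{X_1>t+1/t,\ \ X_2,\dots,X_N\le t\}$$
has probability asymptotic to $1/(e^2N)$. On it, $R^2\ge N^{4/3}/(2\log N)$. Hence $\mathbb E(R^2/8-N)^+\to\infty$. By (4), (9) and (10),
$$\log\hat f(X_1)\ge(R^2/8-N)^+-CZ-|\log p| .$$
The last two terms have bounded means for large $N$, by Lemmas 3 and 4. ∎

**Proof of Theorem 1(c).** For any density, (4), (9), Lemma 3 and $W\ge1$ give $\mathbb E\hat H\le\log(Nv)+C$. The joint fit has $Nv=N^{-1/3}$, so $\mathbb E\hat H(X,Y)\le-\frac13\log N+C$.

For either marginal, $hR\le1$ and $\Pr(hR>t)\le(1-t)^{N-1}$ for $0\le t\le1$. Thus $\mathbb ER^2\le2/(Nh)^2\to0$, and by Theorem 2 both marginal estimates tend to $0$ in $L^1$. It follows that $\mathbb E\hat I\ge\frac13\log N-O(1)$. ∎

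## 8 Related Work

**Entropy and Mutual Information Estimators.** Averaging an estimated log-density over the sample goes back at least to Ahmad and Lin (1976). The closest analysis of a local likelihood version is by Gao, Oh and Viswanath (2016). They fit unnormalized log-quadratic functions with nearest-neighbor bandwidths, and they prove asymptotic unbiasedness after a bias correction, assuming an exchange of limits. They also note that global bandwidths require $Nh^d\to\infty$. Their closed form does not apply to the normalized Gaussians in (1), but its determinant and quadratic form suggested the two terms in (9).

Devroye and Györfi (2021) prove that, given finite entropy, the Kozachenko–Leonenko estimator is consistent in $L^1$ exactly when $\mathbb E\log^+|X|<\infty$. Theorem 2 is a result of the same kind, and the event used in (13) appears in their proof of necessity.

**Density Estimation and Tail Effects.** Local likelihood density estimation is due to Hjort and Jones (1996) and Loader (1996). The expansions of Hjort and Jones are pointwise and assume smoothness. Hall (1987) showed that the Kullback–Leibler loss of a kernel estimator depends strongly on the tails of both the kernel and the density, and Theorem 1(a) and (b) exhibit a related effect.

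**Standard Tools.** The convexity step in Lemma 2 is a usual argument for minimizers of convex criteria (Hjort and Pollard, 1993). Inequality (7) comes from the trace of the hat matrix in regression (Hoaglin and Welsch, 1978). The cone argument is Stone's (1977), and the packing bound in Corollary 1 is also known; see Biau and Devroye (2015).

## 9 Conclusion and Future Work

The local Gaussian estimators need not be asymptotically unbiased under the conditions stated by GVG. With the Gaussian kernel they converge in $L^1$ under (14) and (15), for all densities of finite entropy. Given (14), condition (15) cannot be weakened for entropy in dimension two or more.

Several questions are not settled here. In dimension one, and for mutual information, we have shown only that (15) is sufficient. Our positive results cover only the Gaussian kernel, and kernels with heavier tails may tolerate heavier-tailed data. Finally, all the results concern the global maximizer of (1) with deterministic bandwidths, as in the theorems of GVG. Their experiments use nearest-neighbor bandwidths and a truncated sum, and that variant needs a separate analysis.

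## References

- I. A. Ahmad and P.-E. Lin. A nonparametric estimation of the entropy for absolutely continuous distributions. *IEEE Transactions on Information Theory*, 22:372–375, 1976.
- G. Biau and L. Devroye. *Lectures on the Nearest Neighbor Method*. Springer, 2015.
- L. Devroye and L. Györfi. On the consistency of the Kozachenko-Leonenko entropy estimate. arXiv:2102.12952, 2021.
- S. Gao, G. Ver Steeg and A. Galstyan. Estimating mutual information by local Gaussian approximation. *UAI*, 2015. arXiv:1508.00536.
- W. Gao, S. Oh and P. Viswanath. Breaking the bandwidth barrier: geometrical adaptive entropy estimation. *NIPS*, 2016. arXiv:1609.02208.
- P. Hall. On Kullback-Leibler loss and density estimation. *Annals of Statistics*, 15:1491–1519, 1987.
- N. L. Hjort and M. C. Jones. Locally parametric nonparametric density estimation. *Annals of Statistics*, 24:1619–1647, 1996.
- N. L. Hjort and D. Pollard. Asymptotics for minimisers of convex processes. Technical report, 1993.
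- D. C. Hoaglin and R. E. Welsch. The hat matrix in regression and ANOVA. *The American Statistician*, 32:17–22, 1978.
- C. R. Loader. Local likelihood density estimation. *Annals of Statistics*, 24:1602–1618, 1996.
- C. J. Stone. Consistent nonparametric regression. *Annals of Statistics*, 5:595–620, 1977.
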